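\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\kl}{\mathrm{kl}}

\title{Optimal convergence bounds of Self-Bounding functions\\ through random prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal concentration bound for the upper tail of self-bounding functions of independent random variables. If the one-sided increments $\Delta_i$ of $Z$ satisfy $\sum_i\psi(\Delta_i)\le\alpha Z+\beta$ for a convex gauge $\psi$, we prove that $\ln\E e^{\lambda(Z-\E Z)}\le(\alpha\E Z+\beta)\Lambda(\lambda)$, where $\Lambda(\lambda)$ is a hitting time of a scalar differential equation. Functions of a single binomial variable show that $\Lambda(\lambda)$ cannot be lowered, for any $\psi$, $\alpha$ and $\lambda>0$. It follows that $(\alpha,\beta)$-self-bounding functions satisfy a Bennett inequality for every $\alpha$, while for $\alpha>1$ only exponential tails were known. Weakly self-bounding functions with $\alpha>0$ satisfy no such inequality. The proof replaces the entropy method with a maximization problem in which coordinates can be changed at random prices. We also find the optimal lower tail bounds for $\alpha\le1$, and we give applications to Rademacher Averages.
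\end{abstract}

\section{Introduction}

Data-dependent bounds in Statistical Learning Theory rely on the concentration of a statistic $Z$ of the sample around its mean. Many such statistics are \emph{$(\alpha,\beta)$-self-bounding}: changing one variable lowers $Z$ by at most $1$, and these decreases sum to at most $\alpha Z+\beta$. After normalization, the class includes Empirical Rademacher Averages and combinatorial entropies \citep{BLM00,BLM03}, and Monte Carlo Empirical Rademacher Averages (MCERA) \citep{P20}. It also includes the certifiable functions to which the inequality of \citet{T95} is usually applied in combinatorics \citep{MR06}.

The case $\alpha=1$ is well understood. \citet{BLM00} proved that $Z$ then obeys the Chernoff bounds of a Poisson variable, which are optimal. Other values of $\alpha$, and the \emph{weak} variant in which the decreases are squared, were studied by \citet{MR06}, \citet{M06} and \citet{BLM09}, and recently by \citet{CE25}. These works use the entropy method. For $\alpha>1$ they bound the probability of a large deviation $\varepsilon$ by $e^{-\Theta(\varepsilon)}$, against $e^{-\Theta(\varepsilon\ln\varepsilon)}$ for $\alpha=1$. The loss does not come from a loose calculation, as the differential inequality behind these bounds degenerates at a finite value of the Laplace parameter. To our knowledge, the logarithm has been recovered only for special families, such as counts of substructures with bounded overlaps \citep{JR02,W20}.

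\citet{P20} closes his analysis of the MCERA by asking whether this gap can be filled: do general (weakly) self-bounding functions enjoy Bennett-type bounds? Behind this is a broader question. Exactly how much concentration does a self-bounding condition imply?

\medskip\noindent\textbf{Our contributions.}
We answer the broader question for the upper tail. In Section~\ref{sec:upper} we consider the condition $\sum_i\psi(\Delta_i)\le\alpha Z+\beta$ on the decreases $\Delta_i$, for a convex gauge $\psi$. We compute the best possible bound on the Laplace transform of $Z$ (Theorems~\ref{thm:upper} and~\ref{thm:opt}). For every $\psi$ and $\alpha$, the worst case is approached by functions of one binomial variable in the Poisson regime.

For $(\alpha,\beta)$-self-bounding functions with $\alpha\ge1$, the optimal bound is
\[
\ln\E e^{\lambda(Z-\E Z)}\le(\alpha\E Z+\beta)\,\frac{\lambda}{\alpha}\left[\left(\frac{e^\lambda-1}{\lambda}\right)^{\alpha}-1\right]\qquad(\lambda>0),
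\]
which implies a Bennett inequality. For $0<\alpha<1$ the optimal tail exponent has order $\varepsilon^{1/\alpha}\ln\varepsilon$. For weakly self-bounding functions the known sub-gamma bound is optimal, even when the decreases are at most $1$. The answer to Pellegrina's question is therefore positive for the first class and negative for the second.

The main tool is a comparison theorem (Theorem~\ref{thm:comparison}), which may be of independent interest. It rests on an optimization problem with random prices and uses no logarithmic Sobolev inequality.

In Section~\ref{sec:lower} we obtain the optimal lower tail bounds for $\alpha\le1$. For $\alpha>1$ we give a Poisson-type lower tail bound, but we do not determine the optimal one. Section~\ref{sec:rade} applies the results to Rademacher Averages, and Section~\ref{sec:numbers} compares them with the standard bounds. All proofs are in the Appendix.

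\section{Preliminaries}

Let $X=(X_1,\dots,X_n)$ be a vector of independent random variables with values in a measurable set $\X$. Let $g:\X^n\to\R$ be measurable, with $Z=g(X)$ integrable. We write $x^{(i)}$ for the vector $x$ without its $i$-th component, and we use the functions
\[
\phi(x)=e^x-x-1,\qquad h(x)=(1+x)\ln(1+x)-x,\qquad \kappa(x)=\frac{e^x-1}{x}=\int_0^1e^{xr}\,dr .
\]

\begin{definition}[Gauge]
A function $\psi:[0,\infty)\to[0,\infty]$ is a \emph{gauge} with \emph{cap} $\ell\in(0,\infty]$ if it is finite, convex and continuously differentiable on $\{d:0\le d\le\ell\}$, equals $+\infty$ beyond $\ell$, and vanishes only at $0$.
\end{definition}

\begin{definition}[$(\psi,\alpha,\beta)$-self-bounding function]
Let $\psi$ be a gauge, $\alpha\ge0$ and $\beta\in\R$. The function $g$ is \emph{$(\psi,\alpha,\beta)$-self-bounding} if there are functions $g_i:\X^{n-1}\to\R$ such that, for all $x\in\X^n$,
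\[
\Delta_i(x)\doteq g(x)-g_i(x^{(i)})\ge0\quad(1\le i\le n),\qquad \sum_{i=1}^n\psi(\Delta_i(x))\le\alpha g(x)+\beta .
\]
Its \emph{variance factor} is $v\doteq\alpha\E Z+\beta\ge0$.
\end{definition}

The gauge $\psi(d)=d$ with cap $1$ gives the \emph{$(\alpha,\beta)$-self-bounding} functions. The gauge $\psi(d)=d^2$, with cap $\infty$ or $1$, gives the \emph{weakly} $(\alpha,\beta)$-self-bounding functions. Adding a constant to $g$ changes only $\beta$, and leaves $v$ and $Z-\E Z$ as they are. For $u:\X^n\to\R$ we put
\[
D_iu(x)\doteq u(x)-\inf_{a\in\X}u(x_1,\dots,x_{i-1},a,x_{i+1},\dots,x_n).
\]
Since $D_ig\le\Delta_i$, the definition holds with $D_ig$ in place of $\Delta_i$.

\section{Standard probabilistic bounds}

We first recall the bounds that we improve or prove optimal.

\begin{theorem}[\citealp{BLM00,BLM09}]\label{thm:standard}
Let $g\ge0$ and $\alpha,\beta\ge0$.
\begin{enumerate}
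\item If $g$ is $(1,0)$-self-bounding, then $\ln\E e^{\lambda(Z-\E Z)}\le v\phi(\lambda)$ for all $\lambda\in\R$.
\item If $g$ is $(\alpha,\beta)$-self-bounding, then for $\varepsilon>0$
\[
\Pr(Z\ge\E Z+\varepsilon)\le\exp\left(-\frac{\varepsilon^2}{2v+(\alpha-1/3)_+\,\varepsilon}\right).
\]
\item If $g$ is weakly $(\alpha,\beta)$-self-bounding, then $\ln\E e^{\lambda(Z-\E Z)}\le v\lambda^2/(2-\alpha\lambda)$ for $0\le\lambda<2/\alpha$. If also $\Delta_i\le1$ for all $i$, then for $0<\varepsilon\le\E Z$
\[
\Pr(Z\le\E Z-\varepsilon)\le\exp\left(-\frac{\varepsilon^2}{2v+(1/3-\alpha)_+\,\varepsilon}\right).
\]
\end{enumerate}
\end{theorem}

These bounds come from the following inequality, which we need only for lower tails.

\begin{theorem}[\citealp{BLM13}, Theorem 6.6]\label{thm:lsi}
Let $\X$ be finite, $u:\X^n\to\R$ and $\theta\in\R$. Write $\langle f\rangle=\E[f(X)e^{\theta u(X)}]/\E e^{\theta u(X)}$. Then
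\[
\theta\langle u\rangle-\ln\E e^{\theta u(X)}\le\sum_{i=1}^n\big\langle\phi(-\theta D_iu)\big\rangle .
\]
\end{theorem}

For an $(\alpha,\beta)$-self-bounding function, Theorem~\ref{thm:lsi} shows that $L(\lambda)=\ln\E e^{\lambda(Z-\E Z)}$ satisfies $(\lambda-\alpha\phi(-\lambda))L'-L\le v\phi(-\lambda)$. When $\alpha>1$, the coefficient of $L'$ is negative for large $\lambda$, and the inequality no longer limits the growth of $L$.

\section{New probabilistic bounds to the upper tail}\label{sec:upper}

\subsection{The optimal bound}

Fix a gauge $\psi$, $\alpha\ge0$ and $\lambda>0$. For $s>0$, let $y_s$ be the solution of
\begin{equation}\label{eq:ode}
\dot y(t)=\psi\left(\frac{y(t)}{\lambda+\alpha t}\right),\qquad y(0)=s,
\end{equation}
with $y_s(t)=\infty$ if there is no finite solution on $[0,t]$. Finite solutions are unique, because $\psi$ is locally Lipschitz where it is finite. Define
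\begin{equation}\label{eq:Lambda}
\Lambda(\lambda)\doteq\inf\big\{t\ge0:\ y_s(t)\ge e^s-1\ \text{ for all } s>0\big\}\in(0,\infty].
\end{equation}
Thus $\Lambda(\lambda)$ is the longest time that \eqref{eq:ode} needs to carry a point $s$ to $e^s-1$. The next two theorems are our main result.

\begin{theorem}\label{thm:upper}
Let $g$ be $(\psi,\alpha,\beta)$-self-bounding. For every $\lambda>0$ with $\Lambda(\lambda)<\infty$,
\[
\ln\E e^{\lambda(Z-\E Z)}\le v\,\Lambda(\lambda).
\]
\end{theorem}

We call \emph{binomial example} a non-negative $(\psi,\alpha,\beta)$-self-bounding function with $v>0$ that is a nondecreasing function of a sum of i.i.d.\ Bernoulli variables. Here $\beta=0$ if $\alpha>0$, and $\beta>0$ is arbitrary if $\alpha=0$.

\begin{theorem}\label{thm:opt}
Fix any gauge $\psi$, any $\alpha\ge0$ and any $\lambda>0$.
\begin{enumerate}
\item For every $T<\Lambda(\lambda)$ there is a binomial example with $\ln\E e^{\lambda(Z-\E Z)}>vT$.
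\item Suppose that $\Lambda$ is finite near $\lambda$ and differentiable at $\lambda$. Put $\tau=\Lambda'(\lambda)$ and $I=\lambda\tau-\Lambda(\lambda)$. For every $\eta>0$ there are binomial examples, with $v$ arbitrarily large, such that
\[
\Pr\big(Z\ge\E Z+(\tau-\eta)v\big)\ge e^{-(I+\eta)v}.
\]
\end{enumerate}
\end{theorem}

By the first part and Theorem~\ref{thm:upper}, $\Lambda(\lambda)$ is the supremum of $v^{-1}\ln\E e^{\lambda(Z-\E Z)}$ over the whole class. In particular $\Lambda$ is convex. Markov's inequality gives $\Pr(Z\ge\E Z+\tau v)\le e^{-vI(\tau)}$, where $I(\tau)\doteq\sup_{\lambda>0}\{\lambda\tau-\Lambda(\lambda)\}$. The second part says that this exponent is optimal too.

\subsection{Explicit bounds}

For the usual gauges, \eqref{eq:ode} can be solved. Expressions with $\alpha$ in a denominator are read as limits when $\alpha=0$.

\begin{corollary}\label{cor:strong}
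For $(\alpha,\beta)$-self-bounding functions and $\lambda>0$, the optimal bound is
\[
\Lambda(\lambda)=\lambda\,\frac{w^\alpha-1}{\alpha},\qquad\text{where $w>1$ solves}\quad w=\kappa\big(\lambda w^{-(1-\alpha)_+}\big).
\]
In particular $w=\kappa(\lambda)$ if $\alpha\ge1$. With $\bar\alpha=\max\{\alpha,1\}$, for all $\varepsilon>0$ and $v>0$,
\begin{equation}\label{eq:bennett}
\Pr(Z\ge\E Z+\varepsilon)\le\exp\left(-\frac{v}{\bar\alpha^2}\,h\Big(\frac{\bar\alpha\varepsilon}{v}\Big)\right).
\end{equation}
As $\tau\to\infty$, we have $I(\tau)\sim\alpha^{-1}\tau\ln\tau$ if $\alpha\ge1$, and $I(\tau)=\Theta(\tau^{1/\alpha}\ln\tau)$ if $0<\alpha<1$.
\end{corollary}

For $\alpha\ge1$, the Bennett inequality \eqref{eq:bennett} is therefore optimal to first order for large deviations. It applies to \emph{certifiable} functions. For these, changing one coordinate changes $g$ by at most $1$, and every $x$ has a set of at most $\alpha g(x)+\beta$ coordinates whose values force $g\ge g(x)$. Outside that set $D_ig(x)=0$, so $g$ is $(\alpha,\beta)$-self-bounding \citep{MR06}.

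\begin{corollary}\label{cor:power}
Let $\psi(d)=d^q$ with $1<q\le2$ and cap $\infty$, and put $b_q=\sup_{s>0}\{s^{1-q}-(e^s-1)^{1-q}\}$. Then
\[
\Lambda(\lambda)=\frac\lambda\alpha\left[\big(1-\alpha b_q\lambda^{q-1}\big)^{-1/(q-1)}-1\right]\quad\text{if }\alpha b_q\lambda^{q-1}<1,
\]
and $\Lambda(\lambda)=\infty$ otherwise. For $q=2$ this is $\lambda^2/(2-\alpha\lambda)$, and $\Lambda$ is the same with cap $1$.
\end{corollary}

So the known upper tail bound for weakly self-bounding functions cannot be improved. For $\alpha>0$ the optimal exponent $I(\tau)$ grows only linearly, which excludes every bound of Bennett type.

\subsection{Random prices}\label{sec:prices}

Let $\X$ be finite and $p_i(a)=\Pr(X_i=a)$. We call $\Psi:[0,\infty)\to[0,\infty)$ \emph{admissible} if it is smooth and convex, with $\Psi(0)=0$ and $\Psi'(0)=1$. Given such a $\Psi$, take variables $\xi_i(a)\in(0,\infty]$, independent of each other and of $X$, with
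\[
\Pr(\xi_i(a)>r)=\exp\big(-p_i(a)(\Psi'(r)-1)\big)\qquad(0\le r<\infty).
\]
The \emph{price} of the value $a$ for coordinate $i$ is $\gamma_i(a)=0$ if $a=X_i$, and $\gamma_i(a)=\xi_i(a)$ otherwise. For $u:\X^n\to\R$ define
\begin{equation}\label{eq:M}
\M_\Psi(u)\doteq\E\max_{x\in\X^n}\Big\{u(x)-\sum_{i=1}^n\gamma_i(x_i)\Big\}.
\end{equation}

For $\Psi(r)=r$ no change is affordable, and $\M_\Psi(u)=\E u(X)$. For $\Psi(r)=e^r-1$ we will see that $\M_\Psi(u)\ge\ln\E e^{u(X)}$. This is a variant of the bound of \citet{HJ12} on partition functions by Gumbel perturbations, which has a precursor in \citet{BS07}. The new step is to move between these two ends along an arbitrary path of convex functions. The derivative of $\M_\Psi(u)$ along the path is controlled by the decreases $D_iu$ at the maximizer in \eqref{eq:M}. We never need the law of this maximizer, since a self-bounding condition holds at every point. The idea of a functional that is monotone along a Hamilton--Jacobi flow comes from \citet{BGL01}.

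\begin{theorem}\label{thm:comparison}
Let $\X$ be finite. Let $H_t(r)\ge0$ be smooth on $[0,T]\times\R$, convex in $r$ and zero for $r\le0$, with $\partial_rH$ bounded. Let $\Psi_t(r)$ be the value at time $T$ of the solution of $\dot y(t')=H_{t'}(y(t'))$ with $y(t)=r$. Let $u_t:\X^n\to\R$ be continuously differentiable in $t$, with
\[
\dot u_t(x)\ge\sum_{i=1}^nH_t\big(D_iu_t(x)\big)\qquad\text{for all }t\text{ and }x.
\]
If $\eta\ge0$ and $\Psi_0(r)\ge e^r-1-\eta$ for $0\le r\le\max u_0-\min u_0$, then
\[
\ln\E e^{u_0(X)}\le\E u_T(X)+n\eta .
\]
\end{theorem}

Theorem~\ref{thm:upper} follows by taking $u_t=(\lambda+\alpha t)g+\beta t$ and smooth approximations of $H_t(r)=\psi(r/(\lambda+\alpha t))$.

\section{New probabilistic bounds to the lower tail}\label{sec:lower}

For the lower tail we run the differential equation in the opposite direction.

\begin{theorem}\label{thm:lower}
Let $\psi$ be a gauge with cap $1$ such that $\psi(d)/d^2$ is nonincreasing on $(0,1]$, and let $0\le\alpha\le\psi(1)$. For $\lambda>0$, let $\Lambda(-\lambda)$ be the time at which the solution of
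\begin{equation}\label{eq:odelow}
\dot y(t)=-\psi\left(\frac{y(t)}{\lambda-\alpha t}\right),\qquad y(0)=\lambda,
\end{equation}
reaches $1-e^{-\lambda}$. Every $(\psi,\alpha,\beta)$-self-bounding function satisfies
\[
\ln\E e^{-\lambda(Z-\E Z)}\le v\,\Lambda(-\lambda).
\]
For every $T<\Lambda(-\lambda)$ there is a binomial example with $\ln\E e^{-\lambda(Z-\E Z)}>vT$.
\end{theorem}

\begin{corollary}\label{cor:lower}
Let $0\le\alpha\le1$ and $\lambda>0$. For $(\alpha,\beta)$-self-bounding functions the optimal bound is
\[
\Lambda(-\lambda)=\lambda\,\frac{1-\kappa(-\lambda)^\alpha}{\alpha}\le\frac{\lambda^2}{2}.
\]
For weakly $(\alpha,\beta)$-self-bounding functions with cap $1$ it is
\[
\Lambda(-\lambda)=\frac{\chi\lambda^2}{1+\alpha\chi\lambda},\qquad\text{where }\ \chi=\frac1{1-e^{-\lambda}}-\frac1\lambda<1 .
\]
\end{corollary}

Both expressions equal $\phi(-\lambda)$ at $\alpha=1$. The argument of \citet{BLM00} extends this Poisson bound to larger $\alpha$ with almost no change, and we record it for completeness.

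\begin{proposition}\label{prop:lower}
Let $\alpha\ge1$, and let $g$ be weakly $(\alpha,\beta)$-self-bounding with cap $1$. Then $\ln\E e^{-\lambda(Z-\E Z)}\le v\phi(-\lambda)\le v\lambda^2/2$ for all $\lambda>0$.
\end{proposition}

An $(\alpha,\beta)$-self-bounding function is also weakly self-bounding with cap $1$. Hence it satisfies
\[
\Pr(Z\le\E Z-\varepsilon)\le e^{-\varepsilon^2/(2v)}\qquad\text{for every }\alpha\ge0,
\]
whereas Theorem~\ref{thm:standard} gives this only for $\alpha\ge1/3$. In the weak class the threshold $1/3$ is necessary, because there $\Lambda(-\lambda)=\lambda^2/2+(1-3\alpha)\lambda^3/12+O(\lambda^4)$.

\section{New probabilistic bounds to Rademacher Averages}\label{sec:rade}

Let $\mathcal S=(s_1,\dots,s_m)$ be an i.i.d.\ sample and let $\sigma_1,\dots,\sigma_m$ be independent Rademacher variables. Let $\F$ be a countable class of functions bounded in absolute value by $z>0$.

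The MCERA is self-bounding with $\alpha=1$ \citep{P20}. Its Bennett bounds therefore follow from the first part of Theorem~\ref{thm:standard}, after adding $\beta$ to $g$. Larger values of $\alpha$ arise for functions of $k$ sample points, as in ranking. If $\F$ consists of functions on $\X^k$ and $k\le m$, the \emph{empirical Rademacher chaos} is
\[
\hat{\mathsf C}\doteq\binom mk^{-1}\E_\sigma\sup_{f\in\F}\sum_{i_1<\dots<i_k}\sigma_{i_1}\cdots\sigma_{i_k}f(s_{i_1},\dots,s_{i_k}),\qquad \mathsf C\doteq\E\hat{\mathsf C}.
\]

\begin{corollary}\label{cor:chaos}
If $\mathsf C>0$, then for all $\varepsilon>0$
\[
\Pr(\hat{\mathsf C}\ge\mathsf C+\varepsilon)\le\exp\left(-\frac{m\mathsf C}{k^2z}\,h\Big(\frac{\varepsilon}{\mathsf C}\Big)\right).
\]
\end{corollary}

For $k=1$ these quantities are the Empirical Rademacher Average $\hat{\mathsf R}$ and the Rademacher Complexity $\mathsf R$. The usual self-bounding estimate of $\mathsf R-\hat{\mathsf R}$ has order $m^{-3/4}$ when $\mathsf R$ has order $m^{-1/2}$. A different self-bounding property gives a faster rate. Define
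\[
K_\F\doteq\sup_{s_1,\dots,s_m}\ \sup_{\|w\|_2\le1}\ \E_\sigma\sup_{f\in\F}\sum_{i=1}^mw_i\sigma_if(s_i).
\]
We have $K_\F\le z\sqrt{2\ln|\F|}$ for finite classes, and $K_\F=O(\sqrt d)$ for binary classes of VC dimension $d$ \citep[Chapters 2 and 13]{BLM13}.

\begin{corollary}\label{cor:era}
With probability at least $1-\delta$, $\ \mathsf R\le\hat{\mathsf R}+2K_\F\sqrt{\ln(1/\delta)}\big/m$.
\end{corollary}

The rate $1/m$ is due to the self-bounding property proved in the Appendix. Theorem~\ref{thm:lower} supplies the sub-Gaussian form of the bound.

\section{Comparison with standard bounds}\label{sec:numbers}

Table~\ref{tab} compares the exponents $J$ in the bounds $\Pr(Z\ge\E Z+\tau v)\le e^{-vJ}$ for $(2,\beta)$-self-bounding functions. The three values of $\tau$ are $\Lambda'(1)$, $\Lambda'(2)$ and $\Lambda'(4)$. The ratio between the optimal and the standard exponent grows like $\ln\tau$, while the Bennett form stays close to the optimum.

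\begin{table}[h]
\centering
\begin{tabular}{rccc}
\toprule
$\tau$ & Standard (Theorem~\ref{thm:standard}) & Bennett form \eqref{eq:bennett} & Optimal $I(\tau)$\\
\midrule
$2.695$ & $1.119$ & $1.615$ & $1.718$\\
$18.00$ & $10.13$ & $24.40$ & $26.80$\\
$641.3$ & $384.1$ & $1976$ & $2208$\\
\bottomrule
\end{tabular}
\caption{Tail exponents for $\alpha=2$. Larger is better.}\label{tab}
\end{table}

\section{Conclusions}

We determined how much upper tail concentration a convex self-bounding condition implies, in terms of its variance factor. The answer is given by one scalar differential equation, and functions of a binomial variable are extremal. The same holds for the lower tail of (weakly) self-bounding functions with cap $1$ and $\alpha\le1$.

The lower tail for $\alpha>1$ remains open. We do not know the optimal replacement for Proposition~\ref{prop:lower}, nor whether binomial examples are still extremal. A second direction is suggested by Theorem~\ref{thm:comparison}, which allows the gauge to change with time. It can therefore combine several self-bounding properties of one function, and it would be useful to know whether the resulting bounds are again optimal.

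\appendix
\section{Missing proofs}

\subsection{Reduction to finite domains}

\begin{lemma}\label{lem:finite}
Fix $\psi,\alpha,\beta$ and real numbers $\theta,T$. If $\ln\E e^{\theta Z}\le\theta\E Z+T(\alpha\E Z+\beta)$ holds for all $(\psi,\alpha,\beta)$-self-bounding functions on finite domains, then it holds on all domains.
\end{lemma}

\begin{proof}
Take independent copies $X_{i,1},\dots,X_{i,k}$ of each $X_i$. Given these, the function $(j_1,\dots,j_n)\mapsto g(X_{1,j_1},\dots,X_{n,j_n})$ is $(\psi,\alpha,\beta)$-self-bounding on $\{1,\dots,k\}^n$. We apply the hypothesis to it under the uniform measure.

For integrable $f$, the average of $f(X_{1,j_1},\dots,X_{n,j_n})$ over all indices tends to $\E f(X)$ in $L^1$ as $k\to\infty$. Indeed, for bounded $f$ its variance is at most $n\|f\|_\infty^2/k$, and the general case follows by truncation. Taking $f=g$ and $f=\min\{e^{\theta g},B\}$ gives
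\[
\ln\E\min\{e^{\theta Z},B\}\le\theta\E Z+T(\alpha\E Z+\beta).
\]
Now let $B\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comparison}}

Let $V$ be the maximum in \eqref{eq:M}, and let $X^*$ be the first maximizer in a fixed order. Define
\[
U_i(a)=\max_{x:\,x_i=a}\Big\{u(x)-\sum_{j\ne i}\gamma_j(x_j)\Big\},\qquad G_i(a)=(U_i(a)-V)_+ .
\]
Then $V=\max_a\{U_i(a)-\gamma_i(a)\}$. Both $U_i(a)$ and $V$ lie in $[\min u,\max u]$, so $0\le G_i(a)\le\max u-\min u$.

We will often fix $i$ and condition on $X_j$ and $\xi_j$ for all $j\ne i$. We then drop the index $i$ from $U_i,G_i,p_i,\xi_i,\gamma_i$, and $U$ is deterministic. The event $V\le w$ occurs exactly when $U(X_i)\le w$ and $\xi(a)\ge U(a)-w$ for all $a$ with $U(a)>w$. Hence, conditionally,
\begin{equation}\label{eq:law}
\Pr(V\le w)=Q(w)e^{-A(w)},\qquad \E V=\max U-\int_{\min U}^{\max U}Q(w)e^{-A(w)}\,dw,
\end{equation}
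where
\[
Q(w)=\sum_{a:\,U(a)\le w}p(a),\qquad A(w)=\sum_{a:\,U(a)>w}p(a)\big(\Psi'(U(a)-w)-1\big).
\]

\begin{lemma}\label{lem:exp}
For $\Psi(r)=e^r-1$ we have $\ln\E e^{u(X)}\le\M_\Psi(u)$.
\end{lemma}

\begin{proof}
Let first $n=1$, so that $U=u$. Here $A(w)=\E(e^{U(X_1)-w}-1)_+$ is continuous, and $A'=-A-(1-Q)$ outside a finite set. Therefore
\[
Qe^{-A}\le\frac Q{1+A}=1+\big(\ln(1+A)\big)' .
\]
Also $A(\max U)=0$ and $1+A(\min U)=\E e^{U(X_1)-\min U}$. The integral in \eqref{eq:law} is thus at most $\max U-\ln\E e^{U(X_1)}$, which proves the claim for $n=1$.

For $n>1$, put $\tilde u(x')=\ln\E e^{u(x',X_n)}$ for $x'\in\X^{n-1}$. By the case $n=1$, $\tilde u(x')\le\E\max_a\{u(x',a)-\gamma_n(a)\}$. Apply the induction hypothesis to $\tilde u$, and move the expectation over $\gamma_n$ outside the maximum over $x'$. This can only increase the bound.
\end{proof}

\begin{lemma}\label{lem:der}
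Let $(\Psi_t)$ be a family of admissible functions, jointly smooth in $(t,r)$, and write $\dot\Psi_t=\partial_t\Psi_t$. Then
\[
\frac d{dt}\M_{\Psi_t}(u)=\sum_{i=1}^n\sum_{a\in\X}p_i(a)\,\E\,\dot\Psi_t(G_i(a)),
\]
where the prices are those of $\Psi_t$. The right side is continuous in $(t,u)$.
\end{lemma}

\begin{proof}
Let the prices of coordinate $i$ have their own parameter $t_i$. Condition on the other coordinates and differentiate \eqref{eq:law} in $t_i$. Since $\dot\Psi_{t_i}(0)=0$, the result is
\[
\sum_ap(a)\int_{-\infty}^{U(a)}\Pr(V\le w)\,\dot\Psi_{t_i}'(U(a)-w)\,dw=\sum_ap(a)\,\E\,\dot\Psi_{t_i}(G(a)).
\]
This is uniformly bounded, so we may average over the other coordinates.

The variable $G_i(a)$ is a continuous function of $u$ and of the $\xi_j(b)\in[0,\infty]$, and it is bounded locally uniformly in $u$. The laws of the $\xi_j(b)$ are weakly continuous in $t_j$. So all partial derivatives are continuous in $(t_1,\dots,t_n,u)$, and the chain rule concludes the proof.
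\end{proof}

The next lemma is the key step. It converts the gain from making a value free into a decrease of $u$ at the maximizer.

\begin{lemma}\label{lem:key}
Let $\Psi$ be admissible, and let $H$ be nondecreasing with $H(0)=0$. For every $i$,
\[
\sum_{a\in\X}p_i(a)\,\E\big[H(G_i(a))\,\Psi'(G_i(a))\big]\le\E\,H\big(D_iu(X^*)\big).
\]
\end{lemma}

\begin{proof}
Condition on the other coordinates. Let $B_a$ be the event that $a$ is the only maximizer of $b\mapsto U(b)-\gamma(b)$. We claim that
\begin{equation}\label{eq:claim}
p(a)\,\E\big[\Psi'(G(a))\mathbf 1_{\{G(a)>0\}}\big]\le\Pr(B_a).
\end{equation}
Define
\[
Y=\max_{b\ne a}\{U(b)-\xi(b)\},\qquad W=\max\{Y,U(X_i)\},\qquad\rho=(U(a)-W)_+ .
\]
Then $V=\max\{W,U(a)-\xi(a)\}$, so $G(a)=\min\{\rho,\xi(a)\}$. The variable $\rho$ is independent of $\xi(a)$, and $Y$ is independent of $X_i$. We exhibit two disjoint events contained in $B_a$.

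The first is $\{X_i=a,\ Y<U(a)\}$. Its probability is
\[
p(a)\Pr(Y<U(a))\ge p(a)\Pr(\rho>0)=p(a)\Pr(G(a)>0).
\]

The second is $\{\xi(a)<\rho\}$. It forces $\rho>0$, and hence $X_i\ne a$. Put $\Gamma=p(a)(\Psi'-1)$, so that $\Pr(\xi(a)>r)=e^{-\Gamma(r)}$. Given $\rho$, the probability of this event is
\[
1-e^{-\Gamma(\rho)}=\int_0^\rho\Gamma'(r)e^{-\Gamma(r)}\,dr=\E\big[\Gamma(\min\{\rho,\xi(a)\})\,\big|\,\rho\big].
\]
So its probability is $p(a)\E[\Psi'(G(a))-1]$. Adding the two probabilities gives \eqref{eq:claim}.

Next, $G(a)\le U(a)-\min U$, because $V\ge U(X_i)$. On $B_a$ we have $X_i^*=a$. Replacing the $i$-th coordinate of $X^*$ by $b$ then shows that $U(b)\ge U(a)-D_iu(X^*)$ for every $b$. Hence $U(a)-\min U\le D_iu(X^*)$ on $B_a$. The events $B_a$ are disjoint, so
\[
\sum_ap(a)\,\E\big[H(G(a))\Psi'(G(a))\big]\le\sum_aH\big(U(a)-\min U\big)\Pr(B_a)\le\E\,H\big(D_iu(X^*)\big).\qedhere
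\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
The flow $\Psi_t(r)$ is smooth, $\Psi_t(0)=0$, and
\[
\Psi_t'(r)=\exp\int_t^TH_{t'}'(y(t'))\,dt'
\]
along the solution with $y(t)=r$. This expression is nondecreasing in $r$ and equals $1$ at $r=0$, so $\Psi_t$ is admissible. Since $\Psi_t(y(t))$ is constant along solutions, $\dot\Psi_t=-H_t\Psi_t'$.

Let $\Phi(t)=\M_{\Psi_t}(u_t)$, which is continuous. Fix $t<T$, and let $X^*$ be the maximizer for $u_t$ under the prices of $\Psi_t$. By Lemmas~\ref{lem:der} and~\ref{lem:key}, as $\epsilon\downarrow0$,
\[
\M_{\Psi_{t+\epsilon}}(u_{t+\epsilon})-\M_{\Psi_t}(u_{t+\epsilon})\ge-\epsilon\sum_i\E\,H_t\big(D_iu_t(X^*)\big)+o(\epsilon).
\]
Using $X^*$ as a candidate in the maximum for $u_{t+\epsilon}$, we also get
\[
\M_{\Psi_t}(u_{t+\epsilon})-\M_{\Psi_t}(u_t)\ge\epsilon\,\E\,\dot u_t(X^*)+o(\epsilon).
\]
By the assumption on $u_t$, the lower right derivative of $\Phi$ is non-negative. So $\Phi$ is nondecreasing. As $\Psi_T$ is the identity, $\M_{\Psi_0}(u_0)\le\E u_T(X)$.

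Finally, apply Lemma~\ref{lem:der} to the segment that joins $\Psi_0$ to $r\mapsto e^r-1$, with $u=u_0$. The derivative along this segment is at most $n\eta$. Lemma~\ref{lem:exp} then gives $\ln\E e^{u_0(X)}\le\M_{\Psi_0}(u_0)+n\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

By Lemma~\ref{lem:finite} we may assume that $\X$ is finite. Fix $T>\Lambda(\lambda)$ and write $c_t=\lambda+\alpha t$.

The gauge $\psi$ is the supremum of countably many functions $a_j(r-e_j)_+$ with $a_j,e_j\ge0$. One can take the positive parts of its tangents at a dense set of points and, if $\ell<\infty$, the functions $j(r-\ell)_+$. Let $\omega$ be a smooth probability density supported in $[1,2]$, and put
\[
\psi^{(k)}(r)=\int\max_{j\le k}\,a_j\big(r-w/k-e_j\big)_+\,\omega(w)\,dw .
\]
These functions are smooth, convex and Lipschitz, vanish for $r\le0$, and increase pointwise to $\psi$ on $[0,\infty)$.

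Take $H_t(r)=\psi^{(k)}(r/c_t)$ and $u_t=c_tg+\beta t$. Then
\[
\dot u_t=\alpha g+\beta\ge\sum_i\psi(D_ig)\ge\sum_iH_t(D_iu_t).
\]
Let $y_s^{(k)}$ solve \eqref{eq:ode} with $\psi^{(k)}$ in place of $\psi$, so that $\Psi_0(s)=y_s^{(k)}(T)$. These solutions increase with $k$ to a limit $\bar y$. Suppose that $\bar y(T)<\infty$. By monotone convergence,
\[
\bar y(t)=s+\int_0^t\psi\big(\bar y(r)/c_r\big)\,dr\qquad(0\le t\le T).
\]
Then $\bar y$ is continuous, $\bar y(t)/c_t\le\ell$ throughout, and $\bar y=y_s$ on $[0,T]$. So in all cases $\bar y(T)\ge e^s-1$.

The continuous functions $s\mapsto\min\{y_s^{(k)}(T),e^s-1\}$ thus increase to $e^s-1$. By Dini's theorem they converge uniformly on $[0,\max u_0-\min u_0]$. Hence Theorem~\ref{thm:comparison} applies with any $\eta>0$ once $k$ is large, and
\[
\ln\E e^{\lambda Z}\le(\lambda+\alpha T)\E Z+\beta T=\lambda\E Z+vT .
\]
Let $T\downarrow\Lambda(\lambda)$.\qed

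\subsection{Proof of Theorem~\ref{thm:opt}}

Write $\kl(\nu,\mu)=\nu\ln(\nu/\mu)-\nu+\mu$. We first show how a smooth profile produces binomial examples.

\begin{lemma}\label{lem:profile}
Let $\mu,\nu>0$ be distinct, and let $[x_-,x_+]$ be the interval between them. Let $F$ be continuously differentiable on this interval, with $F'>0$ and
\begin{equation}\label{eq:profile}
x\,\psi(F'(x))\le\alpha F(x)+\beta .
\end{equation}
Put $v_0=\alpha F(\mu)+\beta>0$. There are binomial examples $Z_k$ with variance factor $kv_0+o(k)$ such that, with probability at least $e^{-k\,\kl(\nu,\mu)+o(k)}$,
\[
Z_k-\E Z_k=k\big(F(\nu)-F(\mu)\big)+o(k).
\]
All the $o(k)$ terms are deterministic. Consequently, for every real $\theta$,
\[
\liminf_{k\to\infty}k^{-1}\ln\E e^{\theta(Z_k-\E Z_k)}\ge\theta\big(F(\nu)-F(\mu)\big)-\kl(\nu,\mu).
\]
\end{lemma}

\begin{proof}
Extend $F$ continuously by constants outside $[x_-,x_+]$. Let $N$ be the sum of $k^2$ independent Bernoulli variables with parameter $\mu/k$, and let $g=kF(N/k)$. Let $g_i$ be the value of $g$ when the $i$-th variable is set to $0$.

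Exactly $N$ indices can have $\Delta_i\neq0$. For each of them $\Delta_i=k\int_JF'(x)\,dx$, where $J=[(N-1)/k,N/k]\cap[x_-,x_+]$. On $J$ we have $N/k\le x(1+1/(kx_-))$ and $F(x)\le g/k$. Jensen's inequality and \eqref{eq:profile} give
\[
\sum_i\psi(\Delta_i)\le Nk\int_J\psi(F'(x))\,dx\le\Big(1+\frac1{kx_-}\Big)(\alpha g+k\beta)\le\alpha g+k\beta+C,
\]
where $C=(\alpha F(x_+)+\beta)/x_-$. So $g$ is $(\psi,\alpha,k\beta+C)$-self-bounding.

Since $N/k\to\mu$ in probability, $\E g=kF(\mu)+o(k)$. By Stirling's formula, $\Pr(N=\lceil k\nu\rceil)=e^{-k\,\kl(\nu,\mu)+o(k)}$, and on this event $g=kF(\nu)+O(1)$.

It remains to add a constant to $g$. If $\alpha>0$, add $(k\beta+C)/\alpha$, which makes $g$ non-negative and the last parameter zero. If $\alpha=0$, add any constant that makes $g$ non-negative.
\end{proof}

\emph{Construction of the profile.} Let $0<T<\Lambda(\lambda)$, and choose $s>0$ with $y_s(T)<e^s-1$. On $[0,T]$ put $c=\lambda+\alpha t$ and $d=y_s/c\in(0,\ell]$. Then $c\dot d=\psi(d)-\alpha d$. By uniqueness of solutions the right side has constant sign, so $d$ is monotone. Define
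\[
x(t)=\exp\Big(-\int_0^t\frac{\psi'(d)}{c}\Big),\qquad\zeta(t)=\int_0^td\,\dot x,\qquad\beta=\psi(d(0)).
\]
The function $x$ is strictly decreasing. So $F(x(t))=\zeta(t)$ defines a function on $[x(T),1]$, with $F'(x(t))=d(t)$. Two quantities are conserved. First,
\[
\frac{d}{dt}\big(x\psi(d)-\alpha\zeta\big)=\dot x\,(\psi(d)-\alpha d)+x\psi'(d)\dot d=0,
\]
so \eqref{eq:profile} holds with equality. Second, using this equality,
\[
\frac d{dt}\big(c(\zeta-xd)+\beta t\big)=\alpha\zeta+\beta-x\psi(d)=0 .
\]
Let $L_t$ be the tangent line of $F$ at $x(t)$. The second identity gives
\begin{equation}\label{eq:tangent}
c_tL_t(r)+\beta t=\lambda L_0(0)+y_s(t)\,r\qquad\text{for all }r\in\R,\ t\in[0,T].
\end{equation}

If $\psi(d)\le\alpha d$, then $F$ is convex. Extend it to $[1,\infty)$ by $L_0$. This preserves \eqref{eq:profile}, because $\psi(d(0))\le\alpha d(0)$. Take $\mu=x(T)$ and $\nu=e^s\mu$.

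If $\psi(d)>\alpha d$, then $F$ is concave. Extend it to $(0,x(T)]$ by $L_T$. This preserves \eqref{eq:profile}, because $\psi(d(T))>\alpha d(T)$. Take $\nu=1$ and $\mu=e^{-s}$.

In both cases $\nu=e^s\mu$, $F(\nu)\ge L_0(\nu)$ and $F(\mu)\le L_T(\mu)$. By \eqref{eq:tangent},
\begin{align*}
\lambda F(\nu)-\kl(\nu,\mu)&\ge\lambda L_0(0)+s\nu-(s\nu-\nu+\mu)=\lambda L_0(0)+(e^s-1)\mu\\
&>\lambda L_0(0)+y_s(T)\mu=c_TL_T(\mu)+\beta T\ge\lambda F(\mu)+Tv_0 .
\end{align*}
Lemma~\ref{lem:profile} now proves the first part of the theorem.

\emph{Tails.} Put $\tau_T=(F(\nu)-F(\mu))/v_0$ and $I_T=\kl(\nu,\mu)/v_0$. We have shown that $\lambda\tau_T-I_T>T$. Theorem~\ref{thm:upper} and Lemma~\ref{lem:profile} give $\lambda'\tau_T-I_T\le\Lambda(\lambda')$ for all $\lambda'$ near $\lambda$. Hence
\[
(\lambda'-\lambda)\tau_T\le\Lambda(\lambda')-T .
\]
Let $T\uparrow\Lambda(\lambda)$, and then let $\lambda'\to\lambda$ from either side. This shows that $\tau_T\to\Lambda'(\lambda)=\tau$. It follows that $\limsup I_T\le\lambda\tau-\Lambda(\lambda)=I$. For $T$ close to $\Lambda(\lambda)$ and $k$ large, Lemma~\ref{lem:profile} gives the second part.\qed

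\subsection{Proof of Theorem~\ref{thm:lower}}

Extend $\psi$ beyond $1$ by its tangent line, so that it is convex, nondecreasing and Lipschitz. Put $c_t=\lambda-\alpha t$ and $d=y/c$, where $y$ solves \eqref{eq:odelow}. Then $c\dot d=\alpha d-\psi(d)$ and $d(0)=1$. Since $\alpha\le\psi(1)$, the function $d$ is nonincreasing and stays in $(0,1]$. So $0<y\le c$. Moreover $y$ decreases to $0$, as $t\uparrow\lambda/\alpha$ if $\alpha>0$ and as $t\to\infty$ if $\alpha=0$. Thus $T\doteq\Lambda(-\lambda)$ is well defined, and $c_T>0$.

By Lemma~\ref{lem:finite} we may assume that $\X$ is finite. On $[0,T]$, let $u_t$ solve the Lipschitz system
\[
\dot u_t(x)=-\sum_i\psi\big(D_iu_t(x)/c_t\big),\qquad u_0=\lambda g .
\]
We use twice the following fact. The right derivative of a maximum or minimum of finitely many $C^1$ functions is the derivative of one of the functions attaining it.

\emph{Step 1: $u_t\ge w_t\doteq c_tg-\beta t$.} The self-bounding property says that $\dot w_t\le-\sum_i\psi(D_iw_t/c_t)$. At a point $x$ that minimizes $u_t-w_t$ we have $D_iu_t(x)\le D_iw_t(x)$ for all $i$, so $\dot u_t(x)\ge\dot w_t(x)$. Hence $\min_x(u_t-w_t)$ is nondecreasing. It starts at $0$.

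\emph{Step 2: $D_iu_t\le y(t)$.} Let $\delta(t)$ be the largest value of $u_t(x)-u_t(x')$ over pairs that differ in at most one coordinate. Take a pair attaining it, which agrees outside coordinate $i$. Then $D_iu_t(x)=\delta$ and $D_iu_t(x')=0$.

For $j\ne i$, giving the $j$-th coordinates of $x$ and $x'$ a common value yields another such pair. So the minimum of $u_t$ over the $j$-th coordinate at $x$ exceeds the one at $x'$ by at most $\delta$. This gives $D_ju_t(x)\ge D_ju_t(x')$. The right derivative of $\delta$ is therefore at most $-\psi(\delta/c_t)$. Since $\delta(0)\le\lambda$, we conclude that $\delta\le y$.

\emph{Step 3: a monotone quantity.} Define $\rho(t)$ by
\[
\int_0^{y(t)}e^{-\rho(t)r}\,dr=1-e^{-\lambda}.
\]
It is $C^1$ and decreases from $\rho(0)=1$ to $\rho(T)=0$. Differentiating the definition gives
\begin{equation}\label{eq:rho}
-\dot\rho\,\phi(\rho y)/\rho^2=\psi(y/c).
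\end{equation}
For $t<T$ let $\Phi(t)=-\rho^{-1}\ln\E e^{-\rho u_t(X)}$. Let $\langle\cdot\rangle$ be as in Theorem~\ref{thm:lsi}, with $\theta=-\rho$ and $u=u_t$. That theorem gives
\[
\dot\Phi=\langle\dot u_t\rangle-\frac{\dot\rho}{\rho^2}\Big(-\rho\langle u_t\rangle-\ln\E e^{-\rho u_t(X)}\Big)\le\sum_i\Big\langle-\psi(D_iu_t/c)-\frac{\dot\rho}{\rho^2}\,\phi(\rho D_iu_t)\Big\rangle .
\]
The ratio $\phi(\rho r)/\psi(r/c)$ is nondecreasing on $(0,y]$, because $\phi(\rho r)/r^2$ and $r^2/\psi(r/c)$ are. By Step 2 and \eqref{eq:rho}, every term of the sum is non-positive. Letting $t\uparrow T$ and using Step 1,
\[
-\ln\E e^{-\lambda Z}=\Phi(0)\ge\E u_T(X)\ge\lambda\E Z-vT .
\]

\emph{Optimality.} Define $x(t)=\exp(\int_0^t\psi'(d)/c)$, $\zeta(t)=\int_0^td\,\dot x$, $\beta=\psi(1)$ and $F(x(t))=\zeta(t)$. As in the previous proof, differentiation shows that $x\psi(d)=\alpha\zeta+\beta$ and that $c(\zeta-xd)-\beta t$ is constant. So the tangent lines of $F$ satisfy
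\[
c_tL_t(r)-\beta t=\lambda L_0(0)+y(t)\,r .
\]
The function $F$ is concave on $[1,x(T)]$. Extend it to $(0,1]$ by $L_0$, which has slope $1$. This preserves \eqref{eq:profile}, because $\psi(1)\ge\alpha$. With $\mu=x(T)$ and $\nu=e^{-\lambda}\mu$,
\[
\lambda F(\nu)+\kl(\nu,\mu)\le\lambda L_0(\nu)+\kl(\nu,\mu)=\lambda L_0(0)+(1-e^{-\lambda})\mu=\lambda F(\mu)-Tv_0 .
\]
Lemma~\ref{lem:profile} with $\theta=-\lambda$ concludes the proof.\qed

\subsection{Proofs of Corollaries~\ref{cor:strong}, \ref{cor:power} and~\ref{cor:lower}}

\begin{proof}[Proof of Corollary~\ref{cor:strong}]
Parametrize time by $t=\lambda(w^\alpha-1)/\alpha$ with $w\ge1$, so that $\lambda+\alpha t=\lambda w^\alpha$. The solution of \eqref{eq:ode} is $y_s=sw$ as long as $sw\le\lambda w^\alpha$. So, for $t>0$, $y_s(t)$ is finite exactly when $s\le\lambda w^{-(1-\alpha)_+}$. Since $\kappa$ is increasing, the condition in \eqref{eq:Lambda} reads $w\ge\kappa(\lambda w^{-(1-\alpha)_+})$. The right side is nonincreasing in $w$, and the formula for $\Lambda$ follows.

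If $\alpha\ge1$, Jensen's inequality gives $\kappa(\lambda)^\alpha\le\kappa(\alpha\lambda)$, so $\Lambda(\lambda)\le\phi(\alpha\lambda)/\alpha^2$. If $\alpha<1$, then $\Lambda(\lambda)\le\lambda(w-1)\le\lambda(\kappa(\lambda)-1)=\phi(\lambda)$. Markov's inequality with $\lambda=\bar\alpha^{-1}\ln(1+\bar\alpha\varepsilon/v)$ gives \eqref{eq:bennett}.

For the asymptotics, put $s=\lambda w^{-(1-\alpha)_+}$ and $\Omega=d\ln w/d\ln\lambda$. Then
\[
\tau=\Lambda'(\lambda)=\frac{w^\alpha-1}\alpha+w^\alpha\Omega,\qquad I(\tau)=\lambda w^\alpha\Omega .
\]
As $\lambda\to\infty$ we have $s\to\infty$, $(\ln\kappa)'(s)\to1$ and $\ln w\sim s$. If $\alpha\ge1$, then $\Omega\sim\lambda$, so $I\sim\lambda\tau$ and $\ln\tau\sim\alpha\lambda$. If $0<\alpha<1$, then $\Omega\to1/(1-\alpha)$, so $\tau=\Theta(w^\alpha)$ and $I=sw\Omega=\Theta(w\ln w)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
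Until it blows up, the solution of \eqref{eq:ode} satisfies
\[
s^{1-q}-y_s(t)^{1-q}=\frac{\lambda^{1-q}-(\lambda+\alpha t)^{1-q}}\alpha .
\]
The condition in \eqref{eq:Lambda} says that the right side is at least $b_q$, and solving for $t$ gives the formula. For $q=2$, the function $1/s-1/(e^s-1)$ is below $1/2$ and tends to $1/2$ as $s\to0$, so $b_2=1/2$. A cap can only increase $y_s$. It does not affect the solutions with $y_s(t)<e^s-1\le\lambda$, and these already determine $b_2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
For $\psi(d)=d$, the solution of \eqref{eq:odelow} is $y=\lambda w$ at time $t=\lambda(1-w^\alpha)/\alpha$. It reaches $1-e^{-\lambda}$ at $w=\kappa(-\lambda)$. Moreover $(1-w^\alpha)/\alpha\le-\ln w\le\lambda/2$, the last step by Jensen's inequality.

For $\psi(d)=d^2$, the solution satisfies $1/y-1/\lambda=t/(\lambda(\lambda-\alpha t))$. Setting this equal to $\chi$ gives the second formula. Finally $\chi=1+1/(e^\lambda-1)-1/\lambda<1$.
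\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

By Lemma~\ref{lem:finite} we may assume that $\X$ is finite. Let $L(\theta)=\ln\E e^{\theta(Z-\E Z)}$ for $\theta<0$. Since $\phi(-\theta d)\le d^2\phi(-\theta)$ for $d\in[0,1]$, Theorem~\ref{thm:lsi} gives
\[
\theta L'-L\le\phi(-\theta)(\alpha L'+v).
\]
As $L'\le0$ and $\alpha\ge1$, we may replace $\alpha$ by $1$. This yields $(1-e^{-\theta})L'-L\le v\phi(-\theta)$, a relation that $v\phi(\theta)$ satisfies with equality. So $(L-v\phi)/(e^\theta-1)$ is nonincreasing on $(-\infty,0)$. It tends to $0$ as $\theta\uparrow0$, so it is non-negative, and $L\le v\phi$.\qed

\subsection{Proofs of Corollaries~\ref{cor:chaos} and~\ref{cor:era}}

Fix the sample. For weights $w=(w_J)$ indexed by the $k$-subsets $J$ of $\{1,\dots,m\}$, define
\[
S(w)=\E_\sigma\sup_{f\in\F}\sum_Jw_J\Big(\prod_{j\in J}\sigma_j\Big)f(s_J).
\]
This function is sublinear. Let $e$ be a subgradient at the all-ones vector $\mathbf 1$, so that $\langle e,w\rangle\le S(w)$ for all $w$, with equality at $w=\mathbf 1$. In particular $e_J\le z$.

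Let $S_i$ be the value of $S$ when $w_J=0$ for $J\ni i$ and $w_J=1$ otherwise. It does not depend on $s_i$. Jensen's inequality in $\sigma_i$ and the subgradient inequality give
\[
0\le S(\mathbf 1)-S_i\le\sum_{J\ni i}e_J\le z\binom{m-1}{k-1},\qquad\sum_{i=1}^m\big(S(\mathbf 1)-S_i\big)\le k\,S(\mathbf 1).
\]
So $g=m\hat{\mathsf C}/(kz)$ is $(k,0)$-self-bounding with $v=m\mathsf C/z$. Corollary~\ref{cor:chaos} follows from \eqref{eq:bennett}.

For $k=1$ we also have $\|e\|_2=\sup_{\|w\|_2\le1}\langle e,w\rangle\le K_\F$. So $g=m\hat{\mathsf R}/z$ is weakly $(0,K_\F^2/z^2)$-self-bounding with cap $1$. Corollary~\ref{cor:lower} gives $\Lambda(-\lambda)\le\lambda^2$, and hence
\[
\Pr(\mathsf R\ge\hat{\mathsf R}+\varepsilon)\le\exp\big(-m^2\varepsilon^2/(4K_\F^2)\big).
\]
This proves Corollary~\ref{cor:era}.\qed

\end{document}
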